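\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\MSE}{\mathrm{MSE}_n}

\begin{document}
\title{\textbf{The Huber--Hampel estimators and domination at every level of contamination}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
New families of divergences are often proposed in the hope of lowering the mean square error of a robust estimator at all levels of contamination simultaneously, pure data included. Among asymptotically linear estimators this search must stop at the optimal bounded influence estimators of Huber and Hampel. We show that these estimators are themselves inadmissible. In any smooth parametric model, discrete or continuous, and under a mild non-degeneracy condition, an inefficient estimator with bounded influence is dominated by a single estimator whose maximum mean square error is smaller by a fixed factor at every local contamination level, including zero. For a normal mean, Huber's estimator is dominated for all large samples, uniformly over contamination proportions bounded away from one half. The median is also inadmissible, and an asymptotically linear estimator is admissible only if it is efficient. The improvement uses the fact that gross errors can only add mass. We prove that it disappears under total variation neighbourhoods, and that the usual data-based rules for choosing tuning parameters cannot deliver it.
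\end{abstract}

\section{Introduction}

A robust estimator gives up some precision when the model is right, and is protected in return when the data are contaminated. Much of the minimum divergence literature is a search for better terms in this exchange. The density power divergences \cite{BHHJ} and the $S$-divergences \cite{GHMBP} have been followed by the extended Bregman divergences of Basak and Basu \cite{BB}, which raise the densities to a power $k$ and lead outside the class of M-estimators. These authors also adopt an unusually strict standard of comparison. A new estimator counts as better only if its mean square error (MSE) is smaller at \emph{every} contamination level under study, pure data included. In a Poisson experiment they find such a replacement for most of the minimum $S$-divergence estimators that they try. It is natural to ask where this process stops. Which robust estimators cannot be improved at all levels at once?

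We study this question with the least favourable contaminant at each level. The classical theory suggests an answer. At contamination proportion $r/\sqrt n$, an asymptotically linear estimator with variance $V$ and gross error sensitivity $\gamma$ has standardized maximum MSE at least $V+\gamma^2r^2$. The estimators of Huber \cite{H64} and of Hampel and Krasker \cite{HRRS} give the lowest such parabolas \cite{R94,KRR}. Later work treats an unknown radius \cite{RKR}, higher order terms \cite{Ru}, and the best divergence for a given breakdown point \cite{RBGB}. All of these optimize within classes of asymptotically linear estimators, where the trade-off between $V$ and $\gamma$ cannot be escaped.

It is known that non-linear rules can improve slightly on linear minimax rules when the size of the neighbourhood is given \cite{SS,DL}. When the size is unknown there are compromise estimators \cite{HL,Bi,AKS}, which gain at some levels and lose at others. Our aim is to show that under gross errors no level has to be sacrificed. We are not aware of an earlier result of this kind. The reason is that a least favourable contaminant adds mass where the influence function is extreme. The sign of the resulting bias is hard to detect, but the added mass is visible whatever the sign. We turn this information into an improvement by solving a differential inequality, in the tradition of Stein \cite{St} and Brown \cite{Br}.

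Section 2 defines the risk and locates the minimum divergence estimators in this framework. Section 3 introduces a non-linear correction, Section 4 builds an estimator from it, and Section 5 gives its properties. Section 6 treats the normal location model, Section 7 concerns the selection of tuning parameters, and Section 8 concludes. All proofs are in the Supplement that follows. The main results are these.
\begin{enumerate}
\item In any smooth model, under a mild condition, the parabola $V+\gamma^2r^2$ can be lowered by a fixed factor for all $r\ge0$ by one estimator, uniformly in the parameter (Theorem~\ref{main}). This applies to the Hampel--Krasker estimators and to the bounded influence estimators of \cite{BB}.
\item The dominating estimator can be kept within $O(n^{-1/2})$ of any given less sensitive estimator (Theorem~\ref{pilot}). For a normal mean it beats Huber's estimator at all levels and has the minimax bias of the median (Theorem~\ref{huber}).
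\item For a normal mean the median is inadmissible too, so no robust asymptotically linear estimator is admissible (Theorem~\ref{median} and Corollary~\ref{class}).
\item No such domination is possible under total variation neighbourhoods, or by rules that select a tuning parameter by comparing estimates with each other (Theorem~\ref{nogo}).
\end{enumerate}

\section{The contamination risk and special cases}

Let $\{F_\theta:\theta\in\Theta\}$ be an identifiable model with densities $f_\theta$, where $\Theta\subset\R^p$ is open. We assume that $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable in $L_2$, with score $u_\theta$ and non-singular information $I(\theta)$. Write $F\zeta=\int\zeta\,dF$. For bounded $\zeta$, the map $\theta\mapsto F_\theta\zeta$ is then continuously differentiable, with derivative $F_\theta[\zeta u_\theta^T]$.

The observations $X_1,\dots,X_n$ are independent, with empirical distribution $\Pn$. Their common law lies in the gross error neighbourhood
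\[
\mathcal U(\theta,\epsilon)=\{(1-\epsilon)F_\theta+\epsilon H: H \text{ any distribution}\}.
\]
For an estimator $T=(T_n)$, the maximum MSE and its local asymptotic version are
\begin{align}
\MSE(T;\theta,\epsilon)&=\sup_{G\in\mathcal U(\theta,\epsilon)}E_G|T_n-\theta|^2,\nonumber\\
R(T;\theta,r)&=\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{|t-\theta|\le M/\sqrt n}\ \sup_{G\in\mathcal U(t,r/\sqrt n)}E_G\min\{M,n|T_n-t|^2\}.\label{R}
\end{align}
The supremum over $t$ guards against superefficiency. We call $T$ \emph{inadmissible} if some $T'$ has $R(T';\theta,r)\le R(T;\theta,r)$ for all $\theta$ and all $r\ge0$, with strict inequality somewhere.

An \emph{influence function} at $\theta$ is a square integrable $\chi$ with $F_\theta\chi=0$ and with $F_\theta[\chi u_\theta^T]$ equal to the identity. Its variance is $V=F_\theta|\chi|^2$ and its sensitivity is $\gamma=\operatorname{ess\,sup}|\chi|$. Let $V_*=\operatorname{tr}I(\theta)^{-1}$ and $\gamma_*$ be the infima of these quantities. We call $\chi$ \emph{efficient} if $\chi=I(\theta)^{-1}u_\theta$, that is, if $V=V_*$. An estimator is \emph{asymptotically linear} at $\theta$ if $\sqrt n(T_n-\theta)=\sqrt n\,\Pn\chi+o_P(1)$ under $F_\theta$ for an influence function $\chi$. The following bound is standard \cite[Section 3.1]{KRR}.

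\begin{proposition}\label{lower}
An asymptotically linear estimator has $R(T;\theta,r)\ge V+\gamma^2r^2$, with $\infty\cdot0=0$. This remains true if (\ref{R}) is taken with $t=\theta$ and with $\liminf$ in place of $\limsup$.
\end{proposition}

For $\gamma>\gamma_*$, the influence function of least variance with sensitivity at most $\gamma$ has the Hampel--Krasker form
\begin{equation}\label{HK}
\chi=Y\min\{1,\gamma/|Y|\},\qquad Y=\Lambda u_\theta-a,
\end{equation}
for some matrix $\Lambda$ and vector $a$ \cite[Theorem 5.5.1]{R94}. For each $r_0>0$, the unique minimizer of $V+\gamma^2r_0^2$ also has this form \cite[Theorem 5.5.7]{R94}. So no asymptotically linear estimator can improve on it at $r_0$.

Now consider the extended Bregman divergence
\[
D^{(k)}_\psi(g,f)=\int\{\psi(g^k)-\psi(f^k)-(g^k-f^k)\psi'(f^k)\}.
\]
Linearizing its estimating equation at the model gives the influence function
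\begin{equation}\label{IF}
\chi=J^{-1}\{w(f_\theta)u_\theta-F_\theta[w(f_\theta)u_\theta]\},\qquad w(t)=k^2t^{2k-1}\psi''(t^k),
\end{equation}
where $J=F_\theta[w(f_\theta)u_\theta u_\theta^T]$. Table~\ref{tab} lists some cases. Whenever the estimator is asymptotically linear, as in the standard theory for these families, Proposition~\ref{lower} applies with (\ref{IF}). The exponent $k$ enters only through $w$. Hence no fixed choice of $(\psi,k)$ gets past (\ref{HK}).

\begin{table}[h]
\centering
\caption{Weight functions of some minimum extended Bregman estimators, up to constant factors. Here $A=1+\lambda(1-\alpha)$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Estimator & $w(t)$\\ \hline
Power divergence, including maximum likelihood & $1$\\
Density power divergence and $S$-divergence & $t^\alpha$\\
Generalized $S$-Bregman (GSB) divergence \cite{BB} & $(1+\alpha)t^\alpha+A^2\beta^2e^{\beta t^A}t^{2A-1}$\\
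Huber's estimator of a normal mean & $\min\{1,\,c\,[-2\log(\sqrt{2\pi}\,t)]^{-1/2}\}$\\ \hline
\end{tabular}
\end{table}

\section{Introducing a new correction}

Fix $\theta$, and write $P=F_\theta$, $u=u_\theta$ and $\bar u=(1,u^T)^T$. We impose the following condition on a pair of finite numbers $(V,\gamma)$.

\medskip
\noindent\textbf{Condition (C).} $V>V_*$, and there is an influence function $\chi$ with $P|\chi|^2\le V$ and $|\chi|\le\gamma$ everywhere, such that $P(|\chi|<\gamma,\ a^T\bar u\neq0)>0$ for every non-zero $a\in\R^{p+1}$.
\medskip

In words, the scores of the observations whose influence is not extreme must not lie in one hyperplane. In most models this only excludes the two ends of the Hampel--Krasker family.

\begin{proposition}\label{cond}
Suppose that $p=1$, or that the law of $u$ gives no mass to hyperplanes. Then (C) holds for the variance and sensitivity of every influence function with $V>V_*$ and $\gamma_*<\gamma<\infty$.
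\end{proposition}

Under (C), monotone convergence gives a $\delta\in(0,\gamma)$ such that
\[
Q=P[1_{\mathcal A}\bar u\bar u^T]\ \text{ is non-singular for }\ \mathcal A=\{|\chi|\le\gamma-\delta,\ |u|\le1/\delta\}.
\]
For a bounded function $\zeta$ define, coordinate by coordinate,
\begin{equation}\label{circ}
\zeta^\circ=\zeta-1_{\mathcal A}\,\bar u^TQ^{-1}P[\bar u\zeta].
\end{equation}
The function $\zeta^\circ$ is bounded and equals $\zeta$ outside $\mathcal A$. It is orthogonal to $1$ and to $u$, so its sample mean is insensitive, to first order, to errors in $\theta$.

The important case is $\zeta=1$. A least favourable contaminant avoids $\mathcal A$. Under such a contaminant $\sqrt n\,\Pn1^\circ$ has mean $r$, whatever the direction of the bias. We call $\sqrt n\,\Pn1^\circ$ the \emph{level statistic}. The next theorem shows that a correction based on it lowers the limiting risk at all levels.

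\begin{theorem}\label{gauss}
Assume (C). There are a bounded $\R^{p+2}$-valued function $s$ with $Ps=0$ and $P[su^T]=0$, a Lipschitz map $\varphi:\R^{p+2}\to\R^p$, and $\eta>0$ with the following property. If $(N,Z)$ is centred normal with the covariance of $(\chi,s)$ under $P$, then
\begin{equation}\label{G}
E\,|rH\chi+N+\varphi(rHs+Z)|^2\le(1-\eta)(V+\gamma^2r^2)
\end{equation}
for every $r\ge0$ and every distribution $H$.
\end{theorem}

The first coordinate of $s$ is $1^\circ$. It confines the least favourable means of $s$ to a cone that contains no line. The first order effect of $\varphi$ on the risk is a derivative along a fixed direction, up to an integrating factor. We can make this derivative negative on the cone, and place the compensating positive part outside it.

\section{The corrected estimator}

Let $K\subset\Theta$ be compact. Choose a bounded vector function $\zeta_0$ such that
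\begin{equation}\label{bilip}
|F_\theta\zeta_0-F_t\zeta_0|\ge\kappa_0|\theta-t|\qquad(\theta,t\in K)
\end{equation}
for some $\kappa_0>0$. The Supplement shows that this is possible. Let $\tilde\theta$ be a measurable minimizer of $|(\Pn-F_t)\zeta_0|$ over $t\in K$.

Take a sufficiently fine finite set of points $\theta_j\in K$, and let $(\chi_j,s_j,\varphi_j)$ be given by Theorem~\ref{gauss} at $\theta_j$. Put
\begin{equation}\label{est}
T^j=\tilde\theta+(\Pn-F_{\tilde\theta})\chi_j+n^{-1/2}\varphi_j\big(\sqrt n(\Pn-F_{\tilde\theta})s_j\big),\qquad
T_n=\sum_j\pi_j(\tilde\theta)\,T^j,
\end{equation}
where $(\pi_j)$ is a Lipschitz partition of unity on $K$, with $\pi_j$ supported near $\theta_j$. The first two terms of $T^j$ form a usual one-step estimator, and the third is the correction. The estimator depends on finitely many sample means of bounded functions. It needs no density estimate and no knowledge of $\epsilon$.

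\section{Asymptotic properties of the corrected estimator}

\begin{theorem}\label{main}
Let $V(\cdot)$ and $\gamma(\cdot)$ be continuous on $K$ and satisfy (C) at each $\theta\in K$. Then there are $\eta>0$, $\epsilon_0>0$, $n_0$ and an estimator of the form (\ref{est}) such that
\begin{equation}\label{M}
\MSE(T;\theta,\epsilon)\le(1-\eta)\Big\{\frac{V(\theta)}n+\gamma(\theta)^2\epsilon^2\Big\}
\end{equation}
for all $n\ge n_0$, all $\theta\in K$ and all $\epsilon\in[0,\epsilon_0]$.
\end{theorem}

The loss in (\ref{M}) is not truncated, and the bound is uniform in $\theta$ and $\epsilon$. In particular, the gain is not of the Hodges or James--Stein type, which is confined to special parameter values.

\begin{corollary}\label{global}
Let $S$ be asymptotically linear at every $\theta\in\Theta$, and suppose that its variance and sensitivity are continuous and satisfy (C). Then there are an estimator $T$ and a positive function $\eta(\cdot)$ with
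\[
R(T;\theta,r)\le\{1-\eta(\theta)\}R(S;\theta,r)\qquad\text{for all }\theta\in\Theta\text{ and }r\ge0.
\]
\end{corollary}

\begin{example}
By Proposition~\ref{cond}, the corollary covers the Hampel--Krasker estimators with $V>V_*$ and $\gamma>\gamma_*$, tuned continuously in $\theta$. This holds in every one-parameter model, and in every model whose score has a density.
\end{example}

\begin{example}
Consider the Poisson or the geometric model, and an asymptotically linear minimum GSB estimator with $\alpha>0$ and with either $\beta=0$ or $A>1/2$. These conditions hold for all the improved triplets reported in \cite{BB}. The function $w(f_\theta(x))u_\theta(x)$ takes both signs, and tends to zero as $x\to\infty$, locally uniformly in $\theta$. Hence $V$ and $\gamma$ are continuous, and $|\chi(x)|<\gamma$ for all large $x$. Also $V>V_*$, because $u_\theta$ is unbounded. So (C) holds, and the estimator is inadmissible.
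\end{example}

The gain under heavy contamination can be made much larger than $\eta$. Say that $T^*$ has \emph{slope at most} $\lambda(\cdot)$ if
\begin{equation}\label{slope}
E_G\big(\sqrt n\,|T^*_n-\theta|-\lambda(\theta)\sqrt n\,\epsilon\big)_+^4
\end{equation}
is bounded uniformly over large $n$, small $\epsilon$, $\theta\in K$ and $G\in\mathcal U(\theta,\epsilon)$.

\begin{theorem}\label{pilot}
In the setting of Theorem~\ref{main}, let $T^*$ have slope at most $(1-\kappa)\gamma(\cdot)$ for some $\kappa>0$. Then there are a constant $M$ and an estimator $T$ that satisfies (\ref{M}), for suitable $\eta$, $\epsilon_0$ and $n_0$, and has $|T_n-T^*_n|\le M/\sqrt n$ for every sample.
\end{theorem}

Thus $T$ has the asymptotic bias of $T^*$ at every fixed contamination level. The device used here is limited translation \cite{HL,EM}.

\section{The normal location model}

Let $F_\theta=N(\theta,1)$ and $P=F_0$. For $c>0$ put
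\[
\sigma_c(x)=\max\{-1,\min\{1,x/c\}\},\qquad \gamma_c=\frac c{2\Phi(c)-1},\qquad \chi_c=\gamma_c\sigma_c,\qquad V_c=P\chi_c^2 .
\]
Huber's estimator $\hat\theta_c$ solves $\sum_i\sigma_c(X_i-\theta)=0$ and has influence function $\chi_c$. Let $b_c(\epsilon)$ be its maximum asymptotic bias. The limit $c\to0$ gives the median $m_n$, with $\gamma_0^2=V_0=\pi/2$ and with the minimax bias $b_0(\epsilon)=\Phi^{-1}(1/\{2(1-\epsilon)\})$ of \cite{H64}.

For $\epsilon>0$ the maximum MSE of $\hat\theta_c$ is infinite, because it breaks down with a small positive probability. To make the comparison meaningful we truncate its loss.

\begin{theorem}\label{huber}
Let $c>0$, $0<\epsilon_1<1/2$ and $L>b_c(\epsilon_1)$, and let $K$ be a compact interval. There are an estimator $T$, $\eta>0$ and $n_0$ such that
\[
\MSE(T;\theta,\epsilon)\le(1-\eta)\sup_{G\in\mathcal U(\theta,\epsilon)}E_G\min\{L^2,(\hat\theta_c-\theta)^2\}
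\]
for all $n\ge n_0$, all $\theta\in K$ and all $\epsilon\in[0,\epsilon_1]$. Moreover, $\MSE(T;\theta,\epsilon)^{1/2}\le b_0(\epsilon)+O(n^{-1/2})$ uniformly in this range.
\end{theorem}

For the customary $c=1.345$, the estimator $T$ is therefore more than $95\%$ efficient on pure data and better at every positive level. When $n^{-1/2}\ll\epsilon\ll1$, its maximum MSE is asymptotically at most $(\gamma_0/\gamma_c)^2\approx0.59$ times that of Huber's estimator.

The median violates (C), since its influence is extreme everywhere. It can still be dominated, by choosing Huber's constant from the data. Adaptive choices of this general kind go back to Jaeckel \cite{J}. Let $s_+$ be a bounded Lipschitz function that equals $1$ on $[-1,\infty)$ and has $Ps_+=P[xs_+]=0$. Put $s_-(x)=s_+(-x)$ and $s=(s_+,s_-)$. For a positive integer $\rho$ define
\begin{equation}\label{adapt}
Y_n=\frac1{\sqrt n}\sum_i s(X_i-m_n),\quad \hat c=\max\{\rho,\lceil|Y_n|\rceil\}^{-3},\quad T_n=m_n+\frac1n\sum_i\chi_{\hat c}(X_i-m_n).
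\end{equation}

\begin{theorem}\label{median}
If $\rho$ is large enough, the estimator (\ref{adapt}) has $R(T;\theta,r)<\frac\pi2(1+r^2)$ for all $\theta$ and all $r\ge0$.
\end{theorem}

\begin{corollary}\label{class}
An asymptotically linear estimator of a normal mean, with influence function $\chi(x-\theta)$, is admissible if and only if it is efficient. In that case its risk is infinite for every $r>0$.
\end{corollary}

\section{Selection of tuning parameters}

Theorem~\ref{median} shows that data-based tuning can dominate fixed tuning. The rules used in \cite{BB} are of a different kind. They minimize an estimated variance \cite{HK}, or that variance plus the squared distance from a pilot estimate \cite{WJ}, possibly with iteration \cite{BBJ}.

Suppose that such a rule is applied in the normal location model to finitely many asymptotically linear minimum extended Bregman estimators, with distinct and consistently estimated variances. The influence functions (\ref{IF}) are odd. So under $F_\theta$ the selected estimator satisfies
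\begin{equation}\label{comp}
\sqrt n(T_n-\theta)=\Psi\Big(n^{-1/2}\sum_i\zeta(X_i-\theta)\Big)+o_P(1),
\end{equation}
where $\zeta$ is a finite vector of odd square integrable functions, and $\Psi$ is almost everywhere continuous under the limit law. Odd statistics cannot see the added mass apart from its sign.

A similar obstacle arises when contamination can remove mass. Let $R_v$ be the risk (\ref{R}) with $\mathcal U(t,\epsilon)$ replaced by $\{G:\sup_B|G(B)-F_t(B)|\le\epsilon\}$. For $p=1$, the optimal influence function at radius $r_0>0$ is given by \cite[Appendix A]{KRR}
\begin{equation}\label{TV}
\chi=\max\{a,\min\{\Lambda u,a+b\}\},\qquad r_0^2b=P(a-\Lambda u)_+=P(\Lambda u-a-b)_+ .
\end{equation}
Its risk parabola is $V+b^2r^2$.

\begin{theorem}\label{nogo}
(a) Let $p=1$, and suppose that the influence function (\ref{TV}) is not efficient. If an estimator has $R_v(T;\theta,r)\le V+b^2r^2$ for all $r\ge0$, then equality holds for all $r\ge0$.

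(b) In the normal location model, let $T$ satisfy (\ref{comp}). If $R(T;\theta,r)\le V_c+\gamma_c^2r^2$ for some $c>0$ and all $r\ge0$, then equality holds for all $r\ge0$.
\end{theorem}

The domination in Theorem~\ref{main} is therefore a property of gross errors, and it requires a statistic that the existing selection rules do not use.

\section{Concluding remarks}

The search for estimators that are better at every contamination level does not end at the Huber--Hampel family. Going further requires leaving the asymptotically linear class, which a fixed exponent in the divergence does not do. An estimate of the level of contamination is enough for the purpose.

Our results have limits. The uniform gain $\eta$ can never exceed the efficiency loss $1-V_*/V$. The proof gives a small value of $\eta$ and a large value of $n_0$, and we have not optimized them or studied small samples. The results concern squared error; for the probability of exceeding a given error, Huber's estimator is exactly minimax at a given level \cite{H68}. We have settled the extreme case $\gamma=\gamma_*$ only for the normal mean. The largest possible $\eta$, and a description of the admissible estimators, remain open.

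\appendix
\section*{Supplement: proofs}

\subsection*{S.1\quad Propositions \ref{lower} and \ref{cond}}

For Proposition~\ref{lower}, let $H$ have a bounded density $h$ with respect to $F_\theta$. By Le Cam's third lemma, under contamination $r/\sqrt n$ the error $\sqrt n(T_n-\theta)$ is asymptotically normal, with mean $rF_\theta[\chi h]$ and covariance $F_\theta[\chi\chi^T]$. The supremum of $|F_\theta[\chi h]|$ over $h$ is $\gamma$.

For Proposition~\ref{cond}, replace the given influence function by (\ref{HK}), with the same $\gamma$. This does not increase the variance. Suppose that (C) fails for this $\chi$.

If $p=1$, then $\Lambda>0$ because $P[\chi u]=1$, and $u$ takes at most one value $u_0$ on $\{|Y|<\gamma\}$. If this set is null, let $u_0=a/\Lambda$. In both cases $\chi\,(u-u_0)=\gamma|u-u_0|$ almost surely. Any influence function $\chi'$ of sensitivity $\gamma'$ then satisfies
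\[
\gamma P|u-u_0|=1=P[\chi'(u-u_0)]\le\gamma'P|u-u_0|.
\]
If hyperplanes have no mass, then $\{|Y|<\gamma\}$ is null, and in the same way
\[
\gamma P|Y|=P[\chi^TY]=\operatorname{tr}\Lambda=P[\chi'^TY]\le\gamma'P|Y|.
\]
Either way $\gamma=\gamma_*$, a contradiction.\qed

\subsection*{S.2\quad Theorem \ref{gauss}}

Write points of $\R^{p+2}$ as $y=(y_0,y',y_{p+1})$, with $y'=(y_1,\dots,y_p)$.

If $\chi$ is efficient, then $P|\chi|^2<V$. Take $s=(1^\circ,\chi^\circ,0)$ and $\varphi(y)=-ty'$. For small $t>0$, the function $\chi-t\chi^\circ$ has variance less than $V$ and supremum norm less than $\gamma$, which gives (\ref{G}). Assume from now on that $\chi$ is not efficient.

\emph{Step 1: the statistic.} Some coordinate of $\chi-I(\theta)^{-1}u$ is non-zero, say the first. Call it $e$. It is orthogonal to $\bar u$, so $e^\circ=e$ and $P[\chi_1e]=Pe^2>0$. The map (\ref{circ}) is continuous in $L_2(P)$. Hence some bounded $\zeta_*$ has $P[\chi_1\zeta_*^\circ]\ne0$. Put
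\[
\zeta=(1,\chi,\zeta_*),\qquad s=\zeta^\circ,\qquad v=P[\chi_1s]\ne0,\qquad \mathcal K=\{y:|y|\le y_0\sup|\zeta|\}.
\]
The set $\mathcal K$ is a closed cone that contains no line, and $rH\zeta\in\mathcal K$ for all $r\ge0$ and all $H$.

\emph{Step 2: a differential inequality.} Let $\mathcal Lm(y)=y_1m(y)+v^T\nabla m(y)$ and $a=|P[\chi^T\chi^\circ]|$. Define $r_1$ by $\gamma^2r_1^2=2(a+3)$, and let $\mathcal K_1$ be the compact set $\{y\in\mathcal K:y_0\le r_1\}$. We claim that there is a real Schwartz function $h$ such that $m(y)=Eh(y+Z)$ satisfies
\begin{equation}\label{DI}
\mathcal Lm\le-(a+2)\ \text{ on }\mathcal K_1,\qquad \mathcal Lm\le1\ \text{ on }\mathcal K.
\end{equation}

Put $\tau=v^Ty/|v|^2$ and $q=\tau y_1-v_1\tau^2/2$. Then $v^T\nabla q=y_1$, so $\mathcal L(e^{-q}\nu)=e^{-q}v^T\nabla\nu$ for smooth $\nu$. Choose $h_0\ge0$ in $C_c^\infty$ with $e^{-q}h_0\ge a+3$ on $\mathcal K_1$. One of $v$ and $-v$ lies outside $\mathcal K$. So there is a real $\ell$ for which $\operatorname{supp}h_0+\ell v$ is disjoint from $\mathcal K$. Let
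\[
\nu(y)=-\int_0^\ell h_0(y-\sigma v)\,d\sigma,\qquad\text{so that}\qquad v^T\nabla\nu(y)=h_0(y-\ell v)-h_0(y).
\]
Then $m^0=e^{-q}\nu$ belongs to $C_c^\infty$, and $\mathcal Lm^0=-e^{-q}h_0$ on $\mathcal K$.

Multiply the Fourier transform of $m^0$ by an even smooth cut-off that equals one on a large ball. As the cut-off is dilated, the resulting real function $m$ tends to $m^0$ in the Schwartz topology. We may therefore assume that $\sup|\mathcal Lm-\mathcal Lm^0|\le1$, which gives (\ref{DI}). Finally, define $h$ by $\hat h(\xi)=\hat m(\xi)\exp\{\xi^T\operatorname{Cov}(Z)\xi/2\}$. This transform is smooth and has compact support, so the claim follows.

\emph{Step 3: the cross term.} Let $\varphi^0(y)=-y'+h(y)(1,0,\dots,0)^T$. Given $r$ and $H$, put
\[
b=rH\chi,\qquad \mu=rHs,\qquad z=rH\zeta,\qquad \omega=H(\mathcal A),\qquad D=\gamma^2r^2-|b|^2.
\]
Below, the constants $C_i$ do not depend on $r$ or $H$. We have $|b|\le r(\gamma-\delta\omega)$, and $s=\zeta$ outside $\mathcal A$. Therefore
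\begin{equation}\label{slack}
D\ge\gamma\delta r^2\omega,\qquad |\mu-z|\le C_1r\omega.
\end{equation}
Gaussian integration by parts gives
\[
\Gamma(y):=E[(b+N)^T\varphi^0(y+Z)]=-b^Ty'-P[\chi^T\chi^\circ]+b_1m(y)+v^T\nabla m(y).
\]
Since $z'=b$, we have $\Gamma(z)\le-|b|^2+a+\mathcal Lm(z)$. Also $z\in\mathcal K$ and $z_0=r$. Applying (\ref{DI}) separately for $r\le r_1$ and for $r>r_1$, we obtain
\[
\Gamma(z)\le D-\tfrac12\gamma^2r^2-2.
\]
The function $\Gamma$ has Lipschitz constant at most $C_2(1+r)$. By (\ref{slack}) and the inequality $x\le1+x^2/4$,
\[
\Gamma(\mu)-\Gamma(z)\le C_1C_2(r\omega+r^2\omega)\le1+C_3r^2\omega\le1+C_4D.
\]
Thus $\Gamma(\mu)\le(1+C_4)D-\frac12(2+\gamma^2r^2)$.

\emph{Step 4: the risk.} As $\varphi^0$ is Lipschitz, $E|\varphi^0(\mu+Z)|^2\le C_5(2+\gamma^2r^2)$. For $\varphi=t\varphi^0$ with $t>0$, the left side of (\ref{G}) is therefore at most
\[
V+\gamma^2r^2-\{1-2t(1+C_4)\}D-(t-C_5t^2)(2+\gamma^2r^2).
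\]
Take $t$ so small that $2t(1+C_4)\le1$ and $C_5t\le1/2$. Then (\ref{G}) holds with $\eta=\min\{t/2,t/V\}$.\qed

\subsection*{S.3\quad Theorems \ref{main} and \ref{pilot}, and Corollary \ref{global}}

Let $G=(1-\epsilon)F_\theta+\epsilon H$ and $r=\sqrt n\,\epsilon$. Write $\|\cdot\|_q$ for the $L_q$ norm under $G$. For bounded $\zeta$,
\[
\sqrt n(\Pn-F_\theta)\zeta=r(H-F_\theta)\zeta+Z_n(\zeta),\qquad Z_n(\zeta)=\sqrt n(\Pn-G)\zeta.
\]
By Hoeffding's inequality, each moment of $Z_n(\zeta)$ is bounded uniformly in $n$ and $G$. Let $W$ denote one plus the sum of $|Z_n(\zeta)|^2$ over the finitely many functions $\zeta$ in use. Then $\|W\|_4$ is bounded.

\emph{Step 1: the starting value.} For each $\theta\in K$ there is a bounded $\zeta$ with $F_\theta[\zeta u_\theta^T]$ non-singular. It gives (\ref{bilip}) near the point $(\theta,\theta)$. Near a point $(\theta,t)$ with $\theta\ne t$, an indicator function does the same, by identifiability. Finitely many such neighbourhoods cover $K\times K$, and we collect the corresponding functions into $\zeta_0$. The definition of $\tilde\theta$ then gives
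\begin{equation}\label{start}
\sqrt n\,|\tilde\theta-\theta|\le\frac2{\kappa_0}\,|\sqrt n(\Pn-F_\theta)\zeta_0|\le C(r+W^{1/2}).
\end{equation}

\emph{Step 2: the local estimators.} Fix $\theta_0\in K$. Take $(\chi,s,\varphi,\eta_0)$ from Theorem~\ref{gauss} at $\theta_0$, and define $T^0$ as in (\ref{est}). The map $\Upsilon(t)=(t-F_t\chi,\,-F_ts)$ is Lipschitz on $K$, and is continuously differentiable with derivative zero at $\theta_0$. So for each $\omega>0$ there are a ball $U$ around $\theta_0$ and a constant $C_\omega$ such that, for $\theta\in U\cap K$ and $t\in K$,
\[
|\Upsilon(t)-\Upsilon(\theta)|\le\omega|t-\theta|+C_\omega|t-\theta|^2,\qquad |F_\theta(\chi,s)|\le\omega .
\]
Since $\varphi$ is Lipschitz, these bounds and (\ref{start}) give
\begin{equation}\label{exp}
\sqrt n(T^0-\theta)=rH\chi+Z_n(\chi)+\varphi(rHs+Z_n(s))+e_n,
\end{equation}
where $|e_n|\le C\omega(r+W)+C'_\omega(\epsilon r+W/\sqrt n)$ and $C$ does not depend on $\omega$. For small $\epsilon$ and large $n$, we have $|e_n|\le2C\omega(r+W)$.

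If $n\to\infty$, $\epsilon\to0$ and $\theta\to\theta_0$, then $Z_n(\chi,s)$ converges to $(N,Z)$ in law and in second moments, whatever the contaminants. This follows from the Lindeberg--Feller theorem. After shrinking $U$, we can therefore couple the two vectors within $L_2$ distance $\omega$, for all small $\epsilon$ and large $n$. By (\ref{G}) and (\ref{exp}),
\[
\|\sqrt n(T^0-\theta)\|_2\le(1-\eta_0/2)\{V(\theta_0)+\gamma(\theta_0)^2r^2\}^{1/2}+C\omega(1+r),
\]
again with $C$ independent of $\omega$. Inequality (\ref{G}) also gives $|rH\chi+\varphi(rHs)|\le(1-\eta_0/2)\gamma(\theta_0)r+C$. Choose $\omega$ small, shrink $U$ once more, and use the continuity of $V$ and $\gamma$. For $\theta\in U\cap K$, small $\epsilon$ and large $n$, we get
\begin{equation}\label{two}
\begin{aligned}
\|\sqrt n(T^0-\theta)\|_2&\le(1-\eta_0/4)\{V(\theta)+\gamma(\theta)^2r^2\}^{1/2},\\
\sqrt n\,|T^0-\theta|&\le(1-\eta_0/4)\gamma(\theta)r+CW.
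\end{aligned}
\end{equation}

\emph{Step 3: patching.} Cover $K$ by finitely many such balls $U_j$, and let $\pi_j$ vanish outside $U_j$. For every $\theta\in K$ and every $j$, we have $\sqrt n|T^j-\theta|\le C(r+W^{1/2})$. Since the $\pi_j$ are Lipschitz, (\ref{start}) gives
\[
\Big|\sqrt n(T_n-\theta)-\sum_j\pi_j(\theta)\sqrt n(T^j-\theta)\Big|\le C(\epsilon r+W/\sqrt n).
\]
The sum is a convex combination of terms that satisfy (\ref{two}). Also $V$ and $\gamma$ are bounded away from zero on $K$. So for small $\epsilon$ and large $n$, both bounds in (\ref{two}) hold for $T_n$ on all of $K$, with $\eta_0/4$ replaced by some $\eta'>0$. The first bound proves Theorem~\ref{main}. The second shows that $T$ has slope at most $(1-\eta')\gamma(\cdot)$.\qed

\emph{Proof of Theorem~\ref{pilot}.} Let $T'_n$ be the point nearest to $T_n$ in the ball of radius $M/\sqrt n$ around $T^*_n$. It lies on the segment joining the two, so
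\[
|T'_n-\theta|\le\max\{|T_n-\theta|,|T^*_n-\theta|\}.
\]
With $\kappa'=\min\{\kappa,\eta'\}$, the two slope bounds give $\|\sqrt n(T'_n-\theta)\|_2\le(1-\kappa')\gamma(\theta)r+C$, where $C$ does not depend on $M$. This is at most $(1-\kappa'/2)\gamma(\theta)r$ when $\gamma(\theta)r\ge2C/\kappa'$.

For smaller $r$, the variable $\Xi=\sqrt n|T_n-T_n^*|$ has a bounded fourth moment, and
\[
\|\sqrt n(T'_n-T_n)\|_2=\|(\Xi-M)_+\|_2\le\|\Xi\|_4^2/M.
\]
For large $M$, the estimator $T'$ therefore satisfies (\ref{M}) in both ranges, with a smaller $\eta$.\qed

\emph{Proof of Corollary~\ref{global}.} Take increasing compact sets $K_l$ whose interiors cover $\Theta$. Let $T^{(l)}$ and $\eta_l$ come from Theorem~\ref{main} on $K_l$. Let $(\pi_l)$ be a locally finite continuous partition of unity with $\operatorname{supp}\pi_l\subset\operatorname{int}K_l$. Let $\bar\theta$ be the starting value for $K_{l(n)}$, where $l(n)\to\infty$ so slowly that, by (\ref{start}), $\bar\theta$ is consistent uniformly over the distributions in (\ref{R}).

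Put $T=\sum_l\pi_l(\bar\theta)T^{(l)}$. Uniformly over those distributions,
\[
\sqrt n(T_n-t)=\sum_l\pi_l(\theta)\sqrt n(T_n^{(l)}-t)+o_P(1).
\]
Convexity and (\ref{M}) give $R(T;\theta,r)\le\{1-\sum_l\pi_l(\theta)\eta_l\}\{V(\theta)+\gamma(\theta)^2r^2\}$. Now apply Proposition~\ref{lower} to $S$.\qed

\subsection*{S.4\quad Theorems \ref{huber} and \ref{median}, and Corollary \ref{class}}

\emph{Proof of Theorem~\ref{huber}.} Let $X\sim P$, and let $U$ be independent of $X$ and uniform on $[-1,1]$. The bias $b_c(\epsilon)$ solves $P\sigma_c(b-\cdot)=\epsilon/(1-\epsilon)$, that is,
\[
\Pr(|X+cU|\le b)=\epsilon/(1-\epsilon).
\]
With $c=0$, this equation defines $b_0(\epsilon)$. A non-zero shift strictly decreases the normal probability of $[-b,b]$, so $b_0<b_c$. Also $b_c(\epsilon)/\epsilon\to\gamma_c$ and $b_0(\epsilon)/\epsilon\to\gamma_0<\gamma_c$ as $\epsilon\to0$. Hence $\sup_{0<\epsilon\le\epsilon_1}b_0/b_c<1$.

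Let $T^*$ be the median projected onto $K$. Hoeffding's inequality gives
\[
\Pr\{|T_n^*-\theta|>b_0(\epsilon)+x/\sqrt n\}\le2e^{-\kappa x^2}
\]
for all $x>0$, $\theta\in K$ and $G\in\mathcal U(\theta,\epsilon)$ with $\epsilon\le\epsilon_1$. Here $\kappa>0$ depends only on $K$ and $\epsilon_1$. So Theorem~\ref{pilot} applies to $T^*$ and the pair $(V_c,\gamma_c)$. The resulting $T$ satisfies (\ref{M}), and also the last assertion of the theorem.

It remains to bound the ratio of the two risks by a fixed number less than one along any sequence $(n,\theta_n,\epsilon_n)$. We may assume that $\sqrt n\,\epsilon_n$ converges in $[0,\infty]$. The risk of $\hat\theta_c$ does not depend on $\theta$, and it increases with $\epsilon$.

If the limit is finite, then (\ref{M}) and Proposition~\ref{lower} bound the upper limit of the ratio by $1-\eta$. If the limit is infinite, put the contaminant far to the right. For fixed $\omega\in(0,1)$, the mean of $\sigma_c(X_i-t)$ at $t=\theta_n+(1-\omega)b_c(\epsilon_n)$ is at least a positive multiple of $\epsilon_n$. So $\hat\theta_c\ge t$ with probability tending to one. The upper limit of the ratio is then at most $\sup(b_0/b_c)^2<1$.\qed

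\emph{Proof of Theorem~\ref{median}.} By equivariance take $\theta=0$, and fix $r$. The sequence $\sqrt n\,m_n$ is tight, uniformly in $H$. For bounded Lipschitz $\zeta$, consider the process
\[
t\mapsto n^{-1/2}\sum_i\{\zeta(X_i-t/\sqrt n)-\zeta(X_i)\}.
\]
It is Lipschitz with a constant free of $n$, its variance is $O(1/n)$, and its mean is $-tP[x\zeta]+o(1)$. It therefore converges uniformly on bounded sets, and we may substitute $t=\sqrt n\,m_n$. This shows that $Y_n=\sqrt n\,\Pn s+o_P(1)$. It also shows that, with a fixed $c$ in place of $\hat c$, $\sqrt n\,T_n=\sqrt n\,\Pn\chi_c+o_P(1)$.

Since $Y_n$ is tight, only finitely many values of $\hat c$ matter, up to an arbitrarily small probability. The covariance of $s$ is non-singular, so the spheres on which $\hat c$ jumps have limiting probability zero. The truncated risk is thus approximated, uniformly in $H$, by its Gaussian counterpart, which we now bound.

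Let $(Z,(N_c))$ be centred normal with the covariance of $(s,(\chi_c))$. For $c\le1$ we have $P[\chi_cs_\pm]=P[\chi_c(s_\pm-1)]=\pm\gamma_c$. Hence $E[N_c\mid Z]=\gamma_c\xi$, where $\xi$ is a fixed linear function of $Z$. Put $v=E\xi^2$, $a_c=H\sigma_c\in[-1,1]$ and $\mu=rHs$. Conditioning on $Z$, the Gaussian risk is
\[
\mathcal R=E\big[\gamma_{\hat c}^2\{(ra_{\hat c}+\xi)^2-v\}+V_{\hat c}\big],\qquad \hat c=\max\{\rho,\lceil|\mu+Z|\rceil\}^{-3}.
\]
For small $c$, a Taylor expansion gives $\gamma_c^2=\gamma_0^2+O(c^2)$ and
\[
V_c=\gamma_0^2\Big\{1-\frac{4c}{3\sqrt{2\pi}}+O(c^2)\Big\}\le\gamma_0^2-c/2.
\]
Let $S=\sup|s|$, so that $S\ge1$ and $|\mu|\le Sr$. The implied constants below do not depend on $\rho$, $r$ or $H$.
\begin{enumerate}
\item Suppose $r\le\rho/(2S)$. Then $\hat c=\rho^{-3}$ unless $|Z|>\rho/2$, an event of exponentially small probability. So $\mathcal R\le\gamma_0^2(1+r^2)-\rho^{-3}/2+O(\rho^{-4})$.
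\item Suppose $r>\rho/(2S)$ and $|\mu|<r/2$. Then $Hs_\pm<1/2$. So $H$ gives mass at least $\kappa=1/\{2(1+S)\}$ to each of $(-\infty,-1)$ and $(1,\infty)$. Hence $|a_c|\le1-2\kappa$ for all $c\le1$, and $\mathcal R\le\gamma_0^2(1+r^2)-1$ if $\rho$ is large.
\item Suppose $r>\rho/(2S)$ and $|\mu|\ge r/2$. By symmetry assume that $H(-\infty,0)\le1/2$, so that $a_c\ge-1/2$ for all $c$. Outside an event of exponentially small probability in $r^2$, both $|Z|$ and $|\xi|$ are at most $r/4$. In that case
\[
|ra_{\hat c}+\xi|\le r+\xi,\qquad (2Sr)^{-3}\le\hat c\le(r/4)^{-3}.
\]
Since $E(r+\xi)^2-v=r^2$, we get $\mathcal R\le\gamma_0^2(1+r^2)-(2Sr)^{-3}/2+O(r^{-4})$.
\end{enumerate}
For large $\rho$, it follows that $\sup_H\mathcal R<\gamma_0^2(1+r^2)$ for every $r\ge0$.\qed

\emph{Proof of Corollary~\ref{class}.} Let $\chi$ be inefficient. If $\gamma=\infty$, the sample mean dominates, by Proposition~\ref{lower}. If $\gamma_0<\gamma<\infty$, use Proposition~\ref{cond} and Corollary~\ref{global}. Otherwise $1=P[x\chi]\le\gamma P|x|$ forces $\chi=\gamma_0\operatorname{sign}$, and Theorem~\ref{median} applies.

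An efficient estimator has risk $1$ at $r=0$ and infinite risk for $r>0$. Suppose that $R(T;\theta,0)\le1$. As in S.5 below, every subsequential limit of $T$ is an estimator of $t$ from $X\sim N(t,1)$ with risk at most one. It equals $X$, by the admissibility of $X$ \cite{Bl} and strict convexity. So $T$ is best regular, and hence asymptotically linear and efficient \cite[Lemma 8.14]{vdV}. It therefore has the same risk.\qed

\subsection*{S.5\quad Theorem \ref{nogo}}

We use Blyth's method \cite{Bl}. Suppose that $\chi$ is an inefficient influence function, and that $\Delta\in L_2(P)$ satisfies
\begin{equation}\label{bayes}
P\Delta=0,\qquad \chi=\Lambda u-r_0^2b\Delta,\qquad P[\chi\Delta]=b.
\end{equation}
Consider the Gaussian experiment with parameter $(t,\sigma)\in\R^2$ and observations $X_\zeta$, for $\zeta$ in the span of $u$ and $\Delta$. Here $X_\zeta$ has mean $P[\zeta(tu+\sigma\Delta)]$, and the covariances are the inner products in $L_2(P)$.

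\emph{Claim.} If a randomized estimator $\hat t$ has $\sup_tE_{t,\sigma}(\hat t-t)^2\le V+b^2\sigma^2$ for all $\sigma$, then equality holds for all $\sigma$.

Let $\Delta^\perp\ne0$ be the component of $\Delta$ orthogonal to $u$. The pair $(X_\chi,X_{\Delta^\perp})$ is equivalent to the data. Take independent priors $t\sim N(0,\tau^2)$ and $\sigma\sim N(0,r_0^2)$. Then $X_\chi-t$ is centred normal, with variance $S=V+b^2r_0^2$. By (\ref{bayes}), its covariance with $X_{\Delta^\perp}$ is
\[
P[\Delta^\perp(r_0^2b\Delta+\chi)]=\Lambda P[\Delta^\perp u]=0.
\]
So $t$, $X_\chi-t$ and $X_{\Delta^\perp}$ are independent. The Bayes rule is $t_\tau=\tau^2X_\chi/(\tau^2+S)$, and its Bayes risk is $S\tau^2/(\tau^2+S)$. The Bayes risk of $\hat t$ is at most $S$. Hence $E(\hat t-t_\tau)^2\to0$ as $\tau\to\infty$.

Now fix $\sigma$. The density of the data given $\sigma$, divided by their marginal density, equals the posterior density of $\sigma$ divided by its prior density. This ratio is bounded uniformly in $\tau$ and in the data, because the posterior is normal and its variance is at least the positive value obtained when $t$ is known. Thus $E[(\hat t-t_\tau)^2\mid\sigma]\to0$ as well. Since $E[(t_\tau-t)^2\mid\sigma]\to V+b^2\sigma^2$, the claim follows.

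To pass to samples, let $\theta_n=\theta+t/\sqrt n$. For a square integrable probability density $h$ with respect to $P$, put
\[
h^{(n)}=\frac{\min\{h,n^{1/4}\}}{F_{\theta_n}\min\{h,n^{1/4}\}}.
\]
Then $h^{(n)}\to h$ in $L_2(P)$, and $h^{(n)}(f_{\theta_n}^{1/2}-f_\theta^{1/2})\to0$ in $L_2$.

(a) Let $\Delta=(\Lambda u-\chi)/(r_0^2b)$. By (\ref{TV}), its positive and negative parts $\Delta_\pm$ are probability densities with respect to $P$, and (\ref{bayes}) holds. The densities
\[
f_{\theta_n}\{1+\sigma n^{-1/2}(\Delta_+^{(n)}-\Delta_-^{(n)})\}
\]
are within total variation distance $|\sigma|/\sqrt n$ of $f_{\theta_n}$. They are differentiable in quadratic mean, with score $tu+\sigma\Delta$. So the sample experiments converge to the Gaussian experiment above.

Since $R_v(T;\theta,0)<\infty$, the sequence $\sqrt n(T_n-\theta)$ is tight under $P$. By Prohorov's theorem and Le Cam's third lemma, one subsequence converges in law under every $(t,\sigma)$. By the asymptotic representation theorem \cite[Theorems 9.3 and 9.4]{vdV}, the limits are the laws of a randomized estimator $\hat t$. It satisfies $E_{t,\sigma}(\hat t-t)^2\le R_v(T;\theta,|\sigma|)$ for all $t$, and the claim completes the proof.

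(b) Take $\theta=0$, $\Lambda=\gamma_c/c$ and $b=\gamma_c$. Define $r_0$ by $r_0^2b=P(|\Lambda x|-b)_+$. The functions $h_\pm=2(\pm\Lambda x-b)_+/(r_0^2b)$ are probability densities with respect to $P$. The odd part of $h_\pm-1$ is $\pm\Delta$, where $\Delta=(\Lambda x-\chi_c)/(r_0^2b)$ satisfies (\ref{bayes}) with $\chi=\chi_c$.

Contaminate $F_{\theta_n}$ in proportion $r/\sqrt n$ by the density $h_\pm^{(n)}f_{\theta_n}$. The resulting sequence is contiguous, with score $tu+r(h_\pm-1)$. Because $\zeta$ is odd, $\sqrt n\,\Pn\zeta$ is asymptotically normal with mean $P[\zeta(tu+\sigma\Delta)]$, where $\sigma=\pm r$. Such a normal vector can be generated from the Gaussian experiment by adding independent noise. So (\ref{comp}) defines a randomized estimator with $E_{t,\sigma}(\hat t-t)^2\le R(T;0,|\sigma|)$, and the claim applies again.\qed

\end{document}
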